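# Local Convergence of Stochastic Gradient Descent near Non-Isolated Minima without Local Convexity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local convergence theory of Ko and Li for stochastic gradient descent (SGD) assumes that the negative gradient points toward the set of minima. We remove this assumption for all subanalytic losses, and in particular for all real analytic ones. Under the Robbins–Monro conditions, SGD almost surely converges to any local minimizer at which it accumulates. For learning rates $n^{-\beta}$, this was known only for $\beta>2/3$. We also prove a faster concentration inequality, and an $\mathcal O(\epsilon^{-2})$ complexity bound at every such minimum, however degenerate. A counterexample shows that neither the local convexity conditions nor the Łojasiewicz inequality gives convergence of the iterates when $1/2<\beta\le2/3$.

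## 1 Introduction

Many training tasks minimize an expected loss $f(x)=\mathbb E[f(x;\omega)]$ over $x\in\mathbb R^d$ by the SGD iteration
$$x_{n+1}=x_n-a_n\big(\nabla f(x_n)+\xi_n\big),\tag{1.1}$$
where $a_n$ is the learning rate and $\xi_n$ is the sampling noise.

For smooth convex $f$, the iterates converge to a minimizer whenever $\sum a_n=\infty$ and $\sum a_n^2<\infty$ [18]. Moreover, $\mathcal O(\epsilon^{-2})$ steps suffice for accuracy $\epsilon$ [15]. For non-convex $f$, local results are available near nondegenerate isolated minima [14] and nondegenerate manifolds of minima [5, 6]. Ko and Li [8] treated general compact sets of minima under local convexity conditions. They gave a stability bound, a convergence statement and concentration inequalities. Their conditions, however, already fail for simple polynomials.

Another line of work reaches all analytic losses through the Łojasiewicz inequality $|\nabla f|\ge c|f-f^*|^\theta$, where $\theta\in[\frac12,1)$. This approach has two limitations.

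First, for $a_n=an^{-\beta}$, convergence of the iterates was proved by Tadić [20] for $\beta>3/4$ and by Dereich and Kassing [3] for $\beta>2/3$. The latter authors suggested that $2/3$ is the true threshold for their theorem. Second, the resulting complexity of SGD is $\mathcal O(\epsilon^{-(4\theta-1)})$ [4]; see also [21, 22]. This approaches $\epsilon^{-3}$ at flat minima, and Masiha, Kiyavash and Thiran [13] proved that it is optimal over the class defined by the inequality.

This paper has two aims: to free the local theory from convexity conditions, and to show that analytic losses are subject to neither limitation. Table 1 compares the results.

| Condition | Convergence of $x_n$ | Leading term of the concentration bound for $f-f^*$ |
|---|---|---|
| Weak quasar-convexity [8] | can fail (Example 3.2) | $1/(\epsilon N^{1-\beta})$ |
| Łojasiewicz inequality [3, 4] | $\beta>2/3$ | $1/(\epsilon N^{1/(4\theta-1)})$ with tuned rates |
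| Subanalytic (this work) | all Robbins–Monro rates | $1/(\epsilon N^{1-\beta+\kappa\gamma})$; $1/(\epsilon\sqrt N)$ with a constant rate |

*Table 1. Results near local minima. Here $\gamma=\min\{1-\beta,2\beta-1\}$, and $\kappa>0$ depends on the loss.*

The contributions are the following.

- Near a local minimum, every subanalytic loss satisfies a form of weak quasar-convexity, with the squared distance replaced by another function (Proposition 3.1).
- Every individual local minimizer is stochastically stable, and SGD converges to it whenever it accumulates there (Theorem 3.1).
- The concentration inequality that [8] derives from weak quasar-convexity holds without that condition, and with a strictly better exponent. The iterates also converge at a polynomial rate for every $\beta\in(\frac12,1)$ (Theorem 3.2).
- Without subanalyticity, the threshold $2/3$ is sharp (Example 3.2).

The main tool is Mostowski's notion of Lipschitz stratification, in the form established by Parusiński [16, 17]. Stratifications have recently been used to prove convergence of the deterministic subgradient method with steps of order $1/n$ [2, 12]. Here they are used to build Lyapunov functions. The stopping argument applied to these functions follows [8, 11].

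## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean or operator norm, and $[w]$ for the Lipschitz constant of a map $w$. The class $C^{1,1}$ consists of functions on the whole space with globally Lipschitz gradient. The closed $r$-neighborhood of $\mathcal X$ is $N_r(\mathcal X)$. Constants $c,C>0$ may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$.

The initial point $x_1$ is fixed, and $\mathcal F_n$ is the history up to $x_n$. As in [8], a path is *stable* if it never leaves $N_r(\mathcal X)$.

A set is *subanalytic* if it is locally a projection of a bounded semianalytic set [1]. A function is subanalytic if its graph is. Analytic and semialgebraic functions are subanalytic. So are the usual empirical risks of networks with sigmoid, tanh or softplus activations.

### 2.2 Assumptions

The standing assumptions are those of [8].

**Assumption 2.1.** The gradient $\nabla f$ is locally Lipschitz on $\mathbb R^d$.

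**Assumption 2.2.** We have $\mathbb E[\xi_n|\mathcal F_n]=0$. For each compact $K$ there is $\sigma_K$ such that $\mathbb E[|\xi_n|^2|\mathcal F_n]\le\sigma_K$ on $\{x_n\in K\}$.

**Assumption 2.3.** The learning rates satisfy $a_n>0$, $\sum a_n=\infty$ and $\sum a_n^2<\infty$.

We write $\sigma_r$ for $\sigma_{N_r(\mathcal X)}$.

## 3 Stochastic Gradient Descent with Subanalytic Losses

### 3.1 Subanalytic Minima and their relation to Local Convexity

Let $x_p$ be a nearest point to $x$ in a compact set $\mathcal X$ of minima. The conditions of [8] read
$$\langle\nabla f(x),x-x_p\rangle\ge h(x)\ge0\quad\text{on }N_r(\mathcal X).\tag{3.1}$$
This is the non-negative support condition (NNS). The case $h=\zeta(f-f^*)$ is weak quasar-convexity (WQC), and $h=\mu|x-x_p|^2$ is the local restricted secant inequality (LRSI). We replace (3.1) by the following assumption.

**Assumption 3.1.** The set $\mathcal X$ is compact and $f=f^*$ on $\mathcal X$. On an open set containing $N_r(\mathcal X)$, the function $f$ is subanalytic and $f\ge f^*$.

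The set $\mathcal X$ need not contain all nearby minimizers. It may be a single point of a singular, unbounded set of minima.

**Example 3.1** (A polynomial that is not NNS). Let $f(u,y,z)=(y-z^2)^2+z^{10}$, and let $\mathcal X$ be a compact subset of the $u$-axis. At points with $(u,0,0)\in\mathcal X$ and $y=\frac32z^2$, the left side of (3.1) is $-\frac12z^4+10z^{10}$. This is negative for small $z\ne0$. Assumption 3.1 nevertheless holds. The curve $y=z^2$ shows that any Łojasiewicz exponent is at least $9/10$.

The next proposition is the geometric core of the paper. Part (a) is WQC with $x-x_p$ replaced by another gradient field. Part (b) provides approximate coordinates whose drift is bounded by $f$ instead of $|\nabla f|$. They substitute for the limit map of the gradient flow, which is used on nondegenerate manifolds of minima [7].

**Proposition 3.1.** *Let $K\subset\mathbb R^d$ be compact and subanalytic. Let $f\in C^1(\mathbb R^d)$ be subanalytic and non-negative on $K$.*

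*(a) There are $C,\kappa_0,\eta_0>0$ such that for each $\eta\in(0,\eta_0]$ some $V_\eta\in C^{1,1}$ satisfies $[\nabla V_\eta]\le C$, $|V_\eta|\le C\eta^{\kappa_0}$, and*
$$|\langle\nabla V_\eta,\nabla f\rangle|\le Cf\ \text{ on }K,\qquad \langle\nabla V_\eta,\nabla f\rangle\ge f\ \text{ on }K\cap\{f\le\eta\}.$$

*(b) For each $g\in C^\infty(\mathbb R^d)$ there is $C_g$ such that for each $s\in(0,1]$ some $g_s\in C^{1,1}$ satisfies $|\nabla g_s|\le C_g$, $[\nabla g_s]\le C_g/s$, and*
$$|g_s-g|\le C_gs,\qquad|\langle\nabla g_s,\nabla f\rangle|\le C_gf/s\qquad\text{on }K.$$

Local convexity cannot take the place of subanalyticity. The following example is constructed in the Appendix.

**Example 3.2** (LRSI does not imply convergence of the iterates). Let $\beta\in(\frac12,\frac23]$ and $a_n=\frac12n^{-\beta}$. There are a loss on $\mathbb R^3$, a noise $\xi(x,\omega)$ and an initial point satisfying Assumptions 2.1–2.3, with the following properties.

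- The set $\mathcal X$ of minimizers is a compact segment.
- LRSI, WQC and the Łojasiewicz inequality with $\theta=\frac12$ hold on all of $\mathbb R^3$.
- With probability at least $\frac12$, the path stays in $N_2(\mathcal X)$ and does not converge.

Thus the convergence of the iterates asserted in Theorem 3.1(ii) of the 2022 version of [8] needs a further hypothesis. That proof quotes a lemma (Lemma 4.3 there) stating that almost every stable path converges, and the example contradicts this lemma. The example also shows that, for Łojasiewicz functions and noise of bounded variance, the threshold $2/3$ of [3] cannot be lowered.

### 3.2 Main Results on the Convergence of SGD

**Theorem 3.1** (Stochastic Stability and Convergence of the Iterates). *Let Assumptions 2.1–2.3 hold.*

*(i) Under Assumption 3.1 there are $\rho,\bar a,C_*>0$, depending only on $f,\mathcal X,r$, with the following property. If $x_1\in N_\rho(\mathcal X)$ and $\sup_na_n\le\bar a$, then*
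$$\mathbb P\{x_n\in N_r(\mathcal X)\text{ for all }n\le N\}\ge1-C_N,\qquad C_N:=C_*\sigma_r\sum_{n=1}^Na_n^2.$$
*With probability at least $1-C_\infty$, the path is stable and converges to a point $x_\infty$ with $f(x_\infty)=f^*$.*

*(ii) Let $\mathcal M$ be the set of local minimizers near which $f$ is subanalytic. For any $x_1$, the following holds almost surely. If $(x_n)$ has an accumulation point $\bar x\in\mathcal M$, then*
$$\lim_{n\to\infty}x_n=\bar x\qquad\text{and}\qquad\sum_na_n|f(x_n)-f(\bar x)|<\infty.$$

**Remark 3.1.** Part (ii) assumes neither bounded iterates nor monotone learning rates. In part (i), $C_N$ tends to zero with the variance, whereas the bound of [8] retains a term $\mathrm{dist}(x_1,\mathcal X)^2/r^2$. In exchange, our constants are not explicit. When $f>f^*$ on $N_r(\mathcal X)\setminus\mathcal X$, stability also follows by using $f$ as a Lyapunov function. Part (i) controls, in addition, the motion along the set of minima.

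For subanalytic losses, the conclusion stated in [8] follows.

**Corollary 3.1.** *Let Assumptions 2.1–2.3 and 3.1 hold. Suppose that $f=f^*$ at every critical point in $N_r(\mathcal X)$, as is the case under (3.1) with $h>0$ off $\mathcal X$. Then almost every stable path converges to a point where $f=f^*$.*

**Theorem 3.2** (Concentration Inequalities). *In the setting of Theorem 3.1(i), for every $\epsilon>0$,*
$$\mathbb P\Big\{\min_{n\le N}f(x_n)-f^*>\epsilon\Big\}\le\frac{1+C_N}{\epsilon\sum_{n\le N}a_n}+C_N.\tag{3.2}$$
*Moreover, there is $\kappa\in(0,1)$, depending only on $f,\mathcal X,r$, such that for $a_n=an^{-\beta}$ with $\beta\in(\frac12,1)$ and $\gamma=\min\{1-\beta,2\beta-1\}$,*
$$\mathbb P\Big\{\min_{n\le N}f(x_n)-f^*>\epsilon\Big\}\le\mathcal O\Big(\frac1{\epsilon N^{1-\beta+\kappa\gamma}}\Big)+C_N,\tag{3.3}$$
$$\mathbb P\big\{x_\infty\text{ exists and }|x_N-x_\infty|\le\epsilon\big\}\ge1-\mathcal O\Big(\frac1{\epsilon N^{\kappa\gamma/2}}\Big)-C_\infty.\tag{3.4}$$

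**Remark 3.2.** Take $a_n=c/\sqrt N$ for $n\le N$ in (3.2), with $c$ small. At any fixed confidence level, $\mathcal O(\epsilon^{-2})$ steps then suffice. This improves on $\epsilon^{-(4\theta-1)}$ whenever $\theta>3/4$. In Example 3.1 the latter bound is at best $\epsilon^{-2.6}$. There is no conflict with [13], whose hard instances change with $\epsilon$.

Like the WQC bound of [8], inequalities (3.2) and (3.3) concern the best iterate. They do not improve the optimally tuned Łojasiewicz rates for $\theta\le3/4$, which include the LRSI case. The gain $\kappa$ must depend on $f$, since for $f(x)=x^{2q}$ with $q\ge2$ and no noise, $f(x_N)\asymp N^{-(1-\beta)q/(q-1)}$.

## 4 Convergence Analysis

### 4.1 Stopped Stochastic Processes

Let $\Phi\in C^{1,1}$. On $\{x_n\in N_r(\mathcal X)\}$, Taylor's formula and Assumption 2.2 give
$$\begin{aligned}\mathbb E[\Phi(x_{n+1})|\mathcal F_n]&\le\Phi\big(x_n-a_n\nabla f(x_n)\big)+\tfrac12[\nabla\Phi]\sigma_ra_n^2\\&\le\Phi(x_n)-a_n\langle\nabla\Phi,\nabla f\rangle(x_n)+C[\nabla\Phi]a_n^2.\end{aligned}\tag{4.1}$$
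For a Borel set $\mathcal U\subset N_r(\mathcal X)$, let $\tau=\inf\{n:x_n\notin\mathcal U\}$. Suppose that $\Phi\ge0$ everywhere and $\langle\nabla\Phi,\nabla f\rangle\ge0$ on $\mathcal U$. Multiplying (4.1) by $\mathbb I_{\tau>n}$ and telescoping gives
$$\sum_{n\ge M}a_n\mathbb E\big[\langle\nabla\Phi,\nabla f\rangle(x_n)\mathbb I_{\tau>n}\big]\le\mathbb E[\Phi(x_M)\mathbb I_{\tau>M}]+C[\nabla\Phi]\sum_{n\ge M}a_n^2.\tag{4.2}$$

### 4.2 Outline of the Proof

Most of the work lies in Proposition 3.1. We stratify a ball in $\mathbb R^{d+1}$ compatibly with the domain and the graph of $f$. Along any Lipschitz field tangent to the strata, the derivative of $f$ is $\mathcal O(f)$. We then show that a field can be made tangent by subtracting gradients, one cell at a time. This gives part (b).

For part (a), we apply this correction to localized squared distances from the cells. The derivatives of $\log f$ along the resulting gradients are bounded, but their signs are unknown. Resolution of singularities shows that a combination with logarithmic coefficients equals $\log(1/f)+\mathcal O(1)$. We then replace these coefficients by bounded, slowly varying ones.

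Together, (a) and (b) give a Lyapunov function in an arbitrarily small neighborhood of any minimizer. Supermartingale convergence completes the argument.

### 4.3 Some Known Results

**Lemma 4.1** (Lipschitz stratification [17]; for this formulation see also [16, Proposition 1.5]). *Let $Z\subset\mathbb R^k$ be compact and subanalytic, with finitely many given compact subanalytic subsets. There is a finite partition of $Z$ into subanalytic smooth manifolds, called strata, such that:*

- *each given subset is a union of strata;*
- *the union $Z^l$ of the strata of dimension at most $l$ is closed;*
- *if $W$ is compact and $Z^{l-1}\subset W\subset Z^l$, then every Lipschitz field $w$ on $W$ tangent to the strata extends to such a field on $Z$, with Lipschitz constant at most $C([w]+\sup|w|)$. The constant $C$ is independent of $W$ and $w$.*

**Lemma 4.2** (Regular cells [10]). *A compact subanalytic set in $\mathbb R^k$ has a finite partition into subanalytic cells, compatible with any finitely many given subanalytic subsets. The frontier $\bar S\setminus S$ of each cell $S$ is a union of cells of smaller dimension. Each cell is a point, an open set, or, in suitable orthonormal coordinates, the graph of a $C^4$ map $\varphi$ on an open set $D$ with*
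$$|\partial^\alpha\varphi(s)|\le C\,\mathrm{dist}(s,\partial D)^{1-|\alpha|},\qquad1\le|\alpha|\le4.$$

**Lemma 4.3** (Hironaka's uniformization and normal crossings; see [1, Theorem 0.1 and Section 4]). *Let $Z$ be compact and subanalytic, and let finitely many polynomials $g$ be given. There are finitely many maps $F$ into $Z$, each analytic near a cube $[-1,1]^l$, such that the images of the open cubes cover $Z$. Each $g\circ F$ is either identically zero or a monomial times a nowhere vanishing analytic function.*

**Lemma 4.4** (Whitney extension [19, Chapter VI]). *Let $Y\subset\mathbb R^k$ be closed, with complement of diameter at most one, and let $\delta=\mathrm{dist}(\cdot,Y)$.*

*(a) Off $Y$ there is a smooth function $\Delta\asymp\delta$ with $|\partial^\alpha\Delta|\le C_\alpha\delta^{1-|\alpha|}$.*

*(b) Off $Y$ there is a smooth, locally finite partition of unity $(\chi_Q)$ with bounded overlap and $|\partial^\alpha\chi_Q|\le C_\alpha\delta^{-|\alpha|}$. There are points $p_Q\in Y$ with $|y-p_Q|\le C\delta(y)$ on $\operatorname{supp}\chi_Q$, such that the following holds. Suppose $\mathbf n:Y\to\mathbb R^k$ satisfies, for all $p,y\in Y$,*
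$$|\mathbf n(p)|\le M,\qquad|\mathbf n(p)-\mathbf n(y)|\le M|p-y|,\qquad|\langle\mathbf n(p),y-p\rangle|\le M|p-y|^2.$$
*Set $\psi=0$ on $Y$ and*
$$\psi(y)=\sum_Q\chi_Q(y)\langle\mathbf n(p_Q),y-p_Q\rangle\qquad(y\notin Y).\tag{4.3}$$
*Then $\psi\in C^{1,1}$, $\nabla\psi=\mathbf n$ on $Y$, and $[\nabla\psi]\le CM$.*

**Lemma 4.5** ([18]). *Suppose non-negative adapted sequences satisfy $\mathbb E[X_{n+1}|\mathcal F_n]\le X_n-Y_n+b_n$, with $b_n$ deterministic and summable. Then almost surely $X_n$ converges and $\sum Y_n<\infty$.*

We also use an elementary gluing fact. Suppose a map is bounded by $C\,\mathrm{dist}(\cdot,Y)$ and is locally $C$-Lipschitz off the closed set $Y$. Then it is $C$-Lipschitz, as one sees by separating segments that meet $Y$ from those that do not.

### 4.4 Proof of Proposition 3.1

Let $k=d+1$, and identify $x\in\mathbb R^d$ with $(x,0)\in\mathbb R^k$. Replacing $f$ by $tf(\cdot/t)$ and $K$ by $tK$ changes only the constants. We may therefore assume that $K$ and the graph $\Gamma$ of $f|_K$ lie in an open ball $\Omega\subset\mathbb R^k$ of diameter one.

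Apply Lemma 4.1 to $Z=\bar\Omega$ with the subsets $K$ and $\Gamma$. For $y\in\Omega$, let $T_y$ be the tangent space of the stratum through $y$. For $y\notin\Omega$, let $T_y=\{0\}$. Write $P_y$ for the orthogonal projection onto $T_y$. A field $v$ is *tangent on $W$* if $v(y)\in T_y$ for all $y\in W$, and *tangent* if this holds on $\mathbb R^k$.

For $x\in K$, put $\hat x=(x,f(x))$ and $\nu=(\nabla f(x),-1)$. Then $T_x\subset\mathbb R^d$ and $T_{\hat x}\perp\nu$. Hence every tangent Lipschitz field $v$ satisfies
$$|\langle\nu,v(x)\rangle|=|\langle\nu,v(x)-v(\hat x)\rangle|\le C[v]f(x).\tag{4.4}$$
Bounds of this type go back to [17]. If $v=\nabla\Phi$ is tangent, then $\langle\nu,v(x)\rangle=\langle\nabla(\Phi|_{\mathbb R^d}),\nabla f\rangle(x)$. The functions in the proposition will be such restrictions.

Apply Lemma 4.2 to $\bar\Omega$, compatibly with $\Omega$ and the strata. List the cells in $\Omega$ as $S_1,\dots,S_m$, ordered first by the dimension of the stratum containing them and then by their own dimension. Set
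$$Y_0=\mathbb R^k\setminus\Omega,\qquad Y_i=Y_{i-1}\cup S_i,\qquad\delta_i=\mathrm{dist}(\cdot,Y_i).$$
The frontier of $S_i$ lies in $Y_{i-1}$, so each $Y_i$ is closed. Also $1\ge\delta_0\ge\dots\ge\delta_m=0$.

For $i<m$, let $\Delta_i\asymp\delta_i$ be given by Lemma 4.4(a). After multiplying by constants, we may assume $\Delta_i\le\delta_i/2$ and $\Delta_i\le\Delta_{i-1}$.

If $S_i$ is the graph of $\varphi$ over $D$, then
$$\delta_{i-1}\big((s,\varphi(s))\big)\le C\,\mathrm{dist}(s,\partial D).\tag{4.5}$$
Indeed, the graph over a shortest segment from $s$ to $\partial D$ has bounded slope and ends in the frontier of $S_i$.

**Lemma 4.6.** *Let $1\le i\le m$ and $p\in S_i$.*

*(a) Let $W$ be closed, with $Y_{i-1}\subset W\subset Y_i$. Every Lipschitz field $w$ on $W$ that is tangent on $W$ extends to a tangent field $v$ with $[v]\le C[w]$.*

*(b) For all $y$, we have $|(I-P_y)P_p|\le C|y-p|/\delta_{i-1}(p)$. For $y\in S_i$, the same bound holds for $|P_y-P_p|$.*

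*(c) For $y\in Y_i$, we have $|(I-P_p)(y-p)|\le C|y-p|^2/\delta_{i-1}(p)$.*

*Proof.* (a) Since $w=0$ on $Y_0$, we have $|w|\le[w]\delta_0$. Let $l$ be the dimension of the stratum containing $S_i$. The ordering gives $Z^{l-1}\subset W$ and $W\cap\Omega\subset Z^l$. Extend $w$ from $W\cap Z^l$ to $Z$ by Lemma 4.1. Project its value at each $y$ onto the ball of radius $[w]\delta_0(y)$ centered at $0$, and extend by zero. This preserves tangency and the values on $W$. It adds at most $[w]$ to the Lipschitz constant.

(b) Let $e\in T_p$ with $|e|=\delta_{i-1}(p)$. Apply (a) to the field equal to $0$ on $Y_{i-1}$ and to $e$ at $p$. This gives $|(I-P_y)e|\le|e-v(y)|\le C|y-p|$. For orthogonal projections of equal rank, $|P_y-P_p|=|(I-P_y)P_p|$.

(c) The claim is trivial if $|y-p|\ge c\,\delta_{i-1}(p)$. Otherwise $y\in S_i$, and only the case of a graph needs proof. There it follows from Taylor's formula for $\varphi$ and (4.5), since $T_p$ contains the tangent space of $S_i$. ∎

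**Making a field tangent.** Let $w:\mathbb R^k\to\mathbb R^k$ be any field, with no regularity assumed. Put $\mathbf n(p)=(I-P_p)w(p)$ on $S_i$, and $\mathbf n=0$ on $Y_{i-1}$. Define $G_iw=\mathbf n$ on $Y_i$ and $G_iw=\nabla\psi$ off $Y_i$, where $\psi$ is given by (4.3) with $Y=Y_i$. Set
$$\mathcal T=(I-G_m)\cdots(I-G_1).$$
These operators are linear. Each $G_i$ annihilates tangent fields, so $\mathcal T$ fixes them. Differentiating (4.3) gives, for $y\notin Y_i$,
$$|G_iw(y)|+\delta_i(y)|\nabla G_iw(y)|\le C\max_{Q:\,y\in\operatorname{supp}\chi_Q}|w(p_Q)|.\tag{4.6}$$
In particular, $G_i$ and $\mathcal T$ are bounded in the supremum norm.

**Lemma 4.7.** *Let $w$ be Lipschitz and tangent on $Y_{i-1}$. Then $G_iw=\nabla\psi$, where $\psi\in C^{1,1}$, $\psi=0$ on $Y_i$ and $[\nabla\psi]\le C[w]$. The field $w-G_iw$ is tangent on $Y_i$.*

*Consequently, if $w$ is Lipschitz and vanishes on $Y_0$, then $\mathcal Tw$ is tangent and $[\mathcal Tw]\le C[w]$. Moreover, $w-\mathcal Tw$ is the gradient of a function vanishing on $Y_0$.*

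*Proof.* Normalize $[w]\le1$. By Lemma 4.6(a), we may subtract a tangent field that agrees with $w$ on $Y_{i-1}$. This leaves $\mathbf n$ unchanged, and gives $[w]\le C$ and $|w|\le C\delta_{i-1}$.

For $p,y\in S_i$, Lemma 4.6(b) yields
$$|\mathbf n(p)-\mathbf n(y)|\le|P_y-P_p||w(p)|+|w(p)-w(y)|\le C|p-y|.$$
For $p\in S_i$ and $y\in Y_{i-1}$, the same bound follows from $|\mathbf n(p)|\le C\delta_{i-1}(p)$. Since $\mathbf n(p)\perp T_p$, Lemma 4.6(c) gives $|\langle\mathbf n(p),y-p\rangle|\le C|p-y|^2$ for all $y\in Y_i$. Thus Lemma 4.4(b) applies. Tangency on $Y_i$ holds by definition, and the statements about $\mathcal T$ follow by induction. ∎

*Proof of Proposition 3.1(b).* Choose $g^0\in C_c^\infty(\Omega)$ equal to $g$ on $K$. Define recursively
$$g^i=g^{i-1}-s\sin(\psi_i/s),$$
where $\psi_i$ is given by Lemma 4.7 for $w=\nabla g^{i-1}$. Since $\psi_i=0$ on $Y_i$, the field $\nabla g^i$ equals $(I-G_i)\nabla g^{i-1}$ there. It is therefore tangent on $Y_i$. By (4.6) and Lemma 4.7,
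$$\sup|\nabla g^i|\le C\sup|\nabla g^{i-1}|,\qquad[\nabla g^i]\le C[\nabla g^{i-1}]+Cs^{-1}\sup|\nabla g^{i-1}|^2.$$
Also $|g^m-g^0|\le ms$. By (4.4), the restriction $g_s=g^m|_{\mathbb R^d}$ has the required properties. ∎

For part (a), we need to control $\mathcal T$ at a single point.

**Lemma 4.8.** *Let $x\in S_J$. The constants below do not depend on $x$.*

*(a) The vector $\mathcal Tw(x)$ depends only on the values of $w$ on a set $\mathcal A(x)\ni x$ of at most $C$ points. Each $y\in\mathcal A(x)\setminus\{x\}$ lies in some $S_i$ with $i<J$, and satisfies $\delta_i(x)\le|y-x|\le C\delta_i(x)$.*

*(b) Suppose a field $z$ satisfies $|z(x)|\le\delta_0(x)$ and $|z(y)-z(x)|\le|y-x|$ for all $y$. Then $\mathcal Tz(x)=v(x)$ for some tangent field $v$ with $[v]\le C$.*

*Proof.* (a) For $i>J$ we have $G_iw(x)=0$, and $G_Jw(x)$ depends only on $w(x)$. Put $\mathcal A_J=\{x\}$. For $i<J$, form $\mathcal A_i$ by adding to $\mathcal A_{i+1}$ the points $p_Q\in S_i$ of the partition for $Y_i$ such that $\operatorname{supp}\chi_Q$ meets $\mathcal A_{i+1}$.

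The values of $(I-G_i)w$ on $\mathcal A_{i+1}$ depend only on those of $w$ on $\mathcal A_i$. A point added because of $y\in\mathcal A_{i+1}$ lies within $C\delta_i(y)\le C(\delta_i(x)+|y-x|)$ of $y$. By downward induction, $\mathcal A_i$ has boundedly many points, all within $C\delta_i(x)$ of $x$. Take $\mathcal A(x)=\mathcal A_1$.

(b) Put $z_0=z$ and $z_i=(I-G_i)z_{i-1}$. We claim that for $0\le i\le J$ there is a tangent field $v_i$ with
$$[v_i]\le C,\qquad|z_i(x)-v_i(x)|\le C\delta_i(x),\qquad|z_i(y)-z_i(x)|\le C|y-x|\ \text{ for all }y.$$
For $i=0$, take $v_0=0$. Given the claim for $i-1$, write $z_{i-1}=v_{i-1}+u+R$, where
$$u(y)=\frac{\delta_{i-1}(y)}{\delta_{i-1}(x)}\big(z_{i-1}(x)-v_{i-1}(x)\big).$$
Then $[u]\le C$, $u=0$ on $Y_{i-1}$, and $|R(y)|\le C|y-x|$. We have
$$z_i=v_{i-1}+(u-G_iu)+R-G_iR.$$

By Lemmas 4.7 and 4.6(a), the field $u-G_iu$ is $C$-Lipschitz and agrees on $Y_i$ with a $C$-Lipschitz tangent field $v'$. At $x$, these two fields therefore differ by at most $C\delta_i(x)$.

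By (4.6) and the definition of $G_i$ on $Y_i$, we have $|G_iR(y)|\le C(|y-x|+\delta_i(x))$ for all $y$. We also have $|\nabla G_iR(y)|\le C$ when $|y-x|<\delta_i(x)/2$. Together these give
$$|G_iR(x)|\le C\delta_i(x),\qquad|G_iR(y)-G_iR(x)|\le C|y-x|\ \text{ for all }y.$$
The claim follows with $v_i=v_{i-1}+v'$. Since $\delta_J(x)=0$, we conclude that $\mathcal Tz(x)=z_J(x)=v_J(x)$. ∎

The next lemma constructs the localized squared distances.

**Lemma 4.9.** *For $1\le j<m$ there is $u_j\in C^{1,1}$, vanishing with its gradient on $Y_j$, such that for $x\notin Y_{j-1}$ and all $y$,*
$$\big|(I-P_y)\big(\nabla u_j(y)-\nabla u_j(x)-(y-x)\big)\big|\le C|y-x|\,\frac{|y-x|+\delta_j(x)}{\delta_{j-1}(x)}.\tag{4.7}$$

*Proof.* If $S_j$ is open, take $u_j=0$. Otherwise $S_j$ is the graph of $\varphi$ over $D$, where a point is regarded as a graph over $\mathbb R^0$. For $y=(s,t)$ with $s\in D$, put $e=t-\varphi(s)$ and $\varrho=\Delta_{j-1}((s,\varphi(s)))$. Define
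$$u_j(y)=\tfrac12\chi(|e|^2/\varrho^2)\,\big\langle e,(I+\varphi'(s)\varphi'(s)^{\top})^{-1}e\big\rangle,$$
and $u_j=0$ elsewhere. Here $\chi$ is smooth, equals $1$ near $0$, and vanishes on $[1,\infty)$.

Where $|e|\le\varrho$, we have $\delta_{j-1}(y)\asymp\varrho\le C\,\mathrm{dist}(s,\partial D)$ by (4.5). Hence $u_j$ is $C^3$ off $Y_{j-1}$, and the chain rule gives
$$|\partial^\alpha u_j|\le C\delta_{j-1}^{2-|\alpha|},\qquad|\alpha|\le3.$$
By gluing, $u_j\in C^{1,1}$, and it vanishes with its gradient on $Y_j$. In all cases, its Hessian at $p\in S_j$ is $I-\Pi_p$, where $\Pi_p$ projects orthogonally onto the tangent space of $S_j$.

If $|y-x|+\delta_j(x)\ge\delta_{j-1}(x)/4$, then (4.7) follows from $[\nabla u_j]\le C$. Otherwise, a nearest point $p\in Y_j$ to $x$ lies in $S_j$, and $\delta_{j-1}(p)\ge\frac34\delta_{j-1}(x)$. The segment from $x$ to $y$ stays within $|y-x|+\delta_j(x)$ of $p$. The bound on third derivatives shows that $\nabla u_j(y)-\nabla u_j(x)-(y-x)$ equals $-\Pi_p(y-x)$, up to the right side of (4.7). Since $\Pi_p(y-x)\in T_p$, Lemma 4.6(b) completes the proof. ∎

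Resolution of singularities enters through the following statement about finitely many points.

**Lemma 4.10.** *For each integer $q$ there is $C$ with the following property. On any set $\mathcal A\subset\Omega$ of at most $q$ points, there are vectors $e(y)\in T_y$ with $|e(y)|\le C$ and*
$$\Big|e(y)-e(y')-(y-y')\log\frac1{|y-y'|}\Big|\le C|y-y'|\qquad(y\ne y'\in\mathcal A).\tag{4.8}$$

*Proof.* It suffices to treat tuples $(y_1,\dots,y_q)$, with repetitions allowed, in one of the finitely many products $\Sigma=S_{i_1}\times\dots\times S_{i_q}$. Apply Lemma 4.3 to $\bar\Sigma$ and to all coordinates of all differences $y_a-y_b$. Write the tuple as $F(t)=(F_1(t),\dots,F_q(t))$ with $t$ in an open cube. Put
$$\mathcal D=\sum_it_i\log\frac1{|t_i|}\,\frac\partial{\partial t_i},\qquad e(y_a)=\mathcal DF_a(t),$$
where a coefficient is read as zero when $t_i=0$. The coefficients are bounded, so $|e(y_a)|\le C$. Since $\Sigma$ is open in $\bar\Sigma$, the map $F$ sends a neighborhood of $t$ into $\Sigma$. Hence $e(y_a)$ is tangent to $S_{i_a}$, and so lies in $T_{y_a}$.

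Let $g=t^\alpha u(t)$ be a coordinate of $F_a-F_b$, with $u$ nowhere zero. If $g(t)=0$, then $\mathcal Dg(t)=0$. Otherwise,
$$\mathcal Dg=g\log\frac1{|t^\alpha|}+g\frac{\mathcal Du}u=g\log\frac1{|g|}+\mathcal O(|g|).$$
With $s=|y_a-y_b|\ge|g|$, we have $|g|\log(s/|g|)\le s$. Therefore $\mathcal Dg=g\log(1/s)+\mathcal O(s)$, which is (4.8). ∎

By Lemma 4.7, $\mathcal T\nabla u_j=\nabla U_j$ for some $U_j\in C^{1,1}$ vanishing on $Y_0$. The corrections with $i\le j$ are zero, and the later ones vanish with their gradients on $Y_j$. Thus
$$|U_j|\le C\delta_j^2,\qquad|\nabla U_j|\le C\delta_j.\tag{4.9}$$
For $x\in K$ with $f(x)>0$, put $q_j=\langle\nu,\nabla U_j(x)\rangle/f(x)$. By (4.4) and (4.9), there is $M\ge1$ such that
$$|q_j|\le M,\qquad|q_j|\le C\delta_j(x)/f(x).\tag{4.10}$$

**Lemma 4.11.** *Let $x\in K\cap S_J$ with $f(x)>0$, and put $\ell_j=\log(\delta_{j-1}(x)/\delta_j(x))$ for $1\le j<J$. Then, uniformly in $x$,*
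$$\sum_{j=1}^{J-1}\ell_jq_j=\log\frac1{f(x)}+\mathcal O(1).$$

*Proof.* In this proof $\delta_j$ means $\delta_j(x)$. Note that $\ell_j\delta_j\le\delta_{j-1}$, and that $\delta_0\ge c$ because $K$ is compact in $\Omega$.

Apply Lemma 4.10 to $\mathcal A(x)\cup\{\hat x\}$. We have $\langle\nu,e(\hat x)\rangle=0$ and $\langle\nu,\hat x-x\rangle=-f(x)$, so (4.8) gives
$$\langle\nu,e(x)\rangle=f(x)\log\frac1{f(x)}+\mathcal O(f(x)).\tag{4.11}$$
Treating the $\ell_j$ as constants, set $w=\sum_{j<J}\ell_j\nabla u_j$ and $b=w(x)-e(x)$. Then $|b|\le C$.

Let $y\in\mathcal A(x)\cap S_i$ with $i<J$, and put $s=|y-x|\asymp\delta_i$. For $j\le i$, the right side of (4.7) multiplied by $\ell_j$ is at most $Cs\,\ell_j\delta_j/\delta_{j-1}\le Cs$. For $i<j<J$, we have $\nabla u_j(y)=0$ and $\ell_j|\nabla u_j(x)|\le C\delta_{j-1}\le Cs$. Finally,
$$\sum_{j\le i}\ell_j=\log(\delta_0/\delta_i)=\log(1/s)+\mathcal O(1).$$
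It follows that
$$(I-P_y)\big(w(y)-w(x)\big)=\log(1/s)\,(I-P_y)(y-x)+\mathcal O(s).$$
On the other hand, (4.8) and $e(y)\in T_y$ give
$$(I-P_y)e(x)=-\log(1/s)\,(I-P_y)(y-x)+\mathcal O(s).$$
Adding these two identities, we obtain
$$|(I-P_y)(w(y)-b)|\le C|y-x|\qquad(y\in\mathcal A(x)).$$
This also holds at $y=x$, since $e(x)\in T_x$.

Define $z(y)=b+(I-P_y)(w(y)-b)$ on $\mathcal A(x)$, and $z=b$ elsewhere. After division by a constant, $z$ satisfies the hypotheses of Lemma 4.8(b). On $\mathcal A(x)$, the field $w$ is the sum of $z$ and the tangent field $y\mapsto P_y(w(y)-b)$, whose value at $x$ is $e(x)$. Lemma 4.8 therefore gives
$$\sum_{j<J}\ell_j\nabla U_j(x)=\mathcal Tw(x)=e(x)+v(x),$$
with $v$ tangent and $[v]\le C$. Take the inner product with $\nu$ and use (4.4) and (4.11). ∎

*Proof of Proposition 3.1(a).*

*Step 1: bounded weights.* Put $B=20mM$. Fix smooth non-decreasing functions $\phi$ and $\vartheta$ such that:

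- $\phi(t)=1$ for $t\le1$, and $\phi(t)=t$ for $t\ge2$;
- $\vartheta(t)=t$ for $t\le B$, and $\vartheta$ is constant for $t\ge2B$.

Let $A\ge1$ be a parameter. No constant below depends on $A$. Put $\lambda_0=A$ and $h_0=1$. For $1\le j<m$, define off $Y_j$
$$\lambda_j=A\,\phi\Big(\frac1A\log\frac1{\Delta_j}\Big),\qquad h_j=h_{j-1}\,\vartheta\Big(\frac{\lambda_j}{\lambda_{j-1}}\Big),\qquad c_j=h_j-h_{j-1}.$$
Both $\lambda_j$ and $h_j$ are non-decreasing in $j$, and $1\le h_j\le C$. On $K\setminus Y_j$ we have $\lambda_j=\log(1/\delta_j)+\mathcal O(A)$.

Since $\lambda_j\ge A$, Lemma 4.4(a) gives $|\partial^\alpha\log\lambda_j|\le CA^{-1}\delta_j^{-|\alpha|}$ for $|\alpha|=1,2$. The map $t\mapsto\vartheta(e^t)$ has bounded derivatives, so
$$|\partial^\alpha c_j|\le CA^{-1}\delta_j^{-|\alpha|},\qquad|\alpha|=1,2.\tag{4.12}$$
Also, $c_j=0$ wherever $\Delta_j>e^{-A}$.

*Step 2: the function.* Let $V^0=\sum_jc_jU_j$, with the $j$th term extended by zero on $Y_j$. Then
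$$\nabla V^0=\sum_jc_j\nabla U_j+E,\qquad E=\sum_jU_j\nabla c_j.$$
By (4.9), (4.12) and gluing, we have $[\nabla V^0]\le C$, $[E]\le C/A$ and $|\nabla V^0|\le Ce^{-A}$.

Define $V$ by $\nabla V=\mathcal T\nabla V^0$ and $V=0$ on $Y_0$. Then $\nabla V$ is tangent and $[\nabla V]\le C$. Since $\mathcal T$ is bounded in the supremum norm, $|V|\le Ce^{-A}$.

The field $\sum_jc_j\nabla U_j$ is tangent, so $\nabla V=\sum_jc_j\nabla U_j+\mathcal TE$. For $x\in K\cap S_J$ with $f(x)>0$, (4.4) yields
$$\frac{\langle\nu,\nabla V(x)\rangle}{f(x)}\ge\sum_{j<J}c_jq_j-\frac CA.\tag{4.13}$$

*Step 3: positivity.* Write $\Lambda=\log(1/f(x))$. For small $f(x)$, let $j_0<J$ be the largest index with $\delta_{j_0}(x)\ge f(x)^2$. For $j_0<j<J$, (4.10) gives $|q_j|\le C\sqrt{\delta_j(x)}\le Cf(x)$, and hence $\ell_j|q_j|\le C$. By Lemma 4.11, there is $C_1\ge1$ such that
$$\sum_{j=1}^{j_0}(\lambda_j-\lambda_{j-1})q_j\ge\Lambda-C_1A,\qquad\lambda_{j_0}\le2\Lambda+C_1A.$$
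If $\Lambda\ge2C_1A$, this sum is at least $\lambda_{j_0}/5$.

For $0\le j\le j_0$, we claim that
$$\Big|\frac{h_j}{h_{j_0}}-\frac{\lambda_j}{\lambda_{j_0}}\Big|\le\frac1B.$$
Indeed, if $\lambda_i/\lambda_{i-1}\le B$ for all $j<i\le j_0$, the two quotients are equal. Otherwise both lie in $[0,1/B]$. Consequently,
$$\frac1{h_{j_0}}\sum_{j=1}^{j_0}c_jq_j\ge\frac15-\frac{2mM}B=\frac1{10}.$$
Since $h_{j_0}\ge1$, the right side of (4.13) is at least $\frac1{10}-Cf(x)-C/A$. This is at least $\frac1{20}$ when $A$ is large and $f(x)\le e^{-2C_1A}$.

Take $\eta=e^{-2C_1A}$, $\kappa_0=1/(2C_1)$ and $V_\eta=20V|_{\mathbb R^d}$. The two-sided bound on $K$ follows from (4.4), and it also covers the points where $f=0$. ∎

### 4.5 Proofs of Main Results

Normalize $f^*=0$. Let $K\subset N_r(\mathcal X)$ be a finite union of closed balls whose interior contains $\mathcal X$. Multiplying $f$ by a cutoff gives a non-negative $\tilde f\in C^{1,1}$ that equals $f$ near $N_r(\mathcal X)$.

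**Lemma 4.12.** *Under Assumptions 2.1 and 3.1, there is a non-negative $H\in C^{1,1}$, constant outside $K$, such that $H\le\frac14$ on $\mathcal X$, the set $\mathcal U=\{H<1\}$ lies in $K$, and*
$$\langle\nabla H,\nabla f\rangle\ge f+|\nabla f|^2\quad\text{on }\mathcal U.\tag{4.14}$$

*Proof.* Take $g\in C_c^\infty(\operatorname{int}K)$ with $0\le g\le1$ and $g=1$ on $\mathcal X$. Proposition 3.1(b) gives $\psi\in C^{1,1}$ and $C_\psi$ such that, on $K$,
$$|\psi-2(1-g)|\le\tfrac1{16},\qquad|\langle\nabla\psi,\nabla f\rangle|\le C_\psi f.$$
Choose $\eta\le1$ so small that $(C_\psi+1)|V_\eta|\le\frac1{16}$, and set
$$H_0=\tfrac18+\psi+(C_\psi+1)V_\eta+f/\eta.$$
On $K$ we have $0\le H_0-2(1-g)-f/\eta\le\frac14$. Thus $H_0\ge0$ on $K$, $H_0\le\frac14$ on $\mathcal X$, and $H_0\ge2$ on $K\setminus\operatorname{supp}g$. At points of $K$ where $H_0<1$, we have $f<\eta$, so $H_0$ satisfies the inequality in (4.14).

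Compose $H_0$ with a smooth non-decreasing function that is the identity on $[0,1]$ and constant on $[2,\infty)$. Extend the result by that constant outside $K$. ∎

*Proof of Theorem 3.1.* We begin with (ii). Fix $x^*\in\mathcal M$ and an integer $l\ge1$. Apply Lemma 4.12 to $f-f(x^*)$, with $\mathcal X=\{x^*\}$ and a sufficiently small $r\le1/l$. Let $\hat H$ be the composition of $H$ with a smooth non-decreasing function that is the identity on $[0,\frac12]$ and constant on $[1,\infty)$. Then
$$\mathbb E[\hat H(x_{n+1})|\mathcal F_n]\le\hat H(x_n)-a_n\big(f(x_n)-f(x^*)\big)\mathbb I_{H(x_n)<1/2}+Ca_n^2.$$
For $x_n\in\mathcal U$, this follows from (4.1) and (4.14). For $x_n\notin\mathcal U$, it holds because $\hat H$ attains its maximum at $x_n$. By Lemma 4.5, almost surely $\hat H(x_n)$ converges and the subtracted terms are summable.

For each $l$, the open sets $\{H<\frac12\}$ obtained in this way cover $\mathcal M$. Choose a countable subcover for each $l$. The preceding conclusions hold simultaneously for all the chosen functions on an event of probability one.

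On this event, let $\bar x\in\mathcal M$ be an accumulation point. For each $l$, one of the chosen functions has $H(\bar x)<\frac12$. Then $\lim\hat H(x_n)=H(\bar x)<\frac12$, so eventually $x_n$ lies in $\{H<\frac12\}$, which has diameter at most $2/l$. Hence $x_n\to\bar x$.

The series $\sum a_n(f(x_n)-f(x^*))$ therefore has eventually non-negative terms and converges. Since $\sum a_n=\infty$, we must have $f(\bar x)=f(x^*)$. This proves (ii).

For (i), take $H$ and $\mathcal U$ from Lemma 4.12 for the given $\mathcal X$, and let $\tau$ be the exit time from $\mathcal U$. Choose $\rho$ such that $H\le\frac12$ on $N_\rho(\mathcal X)$, and put $\bar a=1/[\nabla H]$. By (4.14),
$$H(x-a\nabla f(x))\le H(x)-af(x)\qquad(x\in\mathcal U,\ 0<a\le\bar a).\tag{4.15}$$

The function $\Phi=\max\{2H-1,0\}^2$ belongs to $C^{1,1}$. It vanishes at $x_1$, is at least $1$ off $\mathcal U$, and does not increase under the step in (4.15). Put $C_*=\frac12\max\{[\nabla\Phi],[\nabla H]\}$. The first inequality in (4.1) gives
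$$\mathbb P\{\tau\le N\}\le\mathbb E\,\Phi(x_{\tau\wedge N})\le C_N.\tag{4.16}$$

Write $e_n=\mathbb E[f(x_n)\mathbb I_{\tau>n}]$. The same inequality applied to $H$, together with (4.15), gives
$$\sum_{n\le N}a_ne_n\le1+C_N.\tag{4.17}$$
Thus $\liminf f(x_n)=0$ almost surely on $\{\tau=\infty\}$. Such a path has an accumulation point in $K$ where $f=0$. This point belongs to $\mathcal M$, and (ii) completes the proof. ∎

*Proof of Corollary 3.1.* Apply (4.2) with $\Phi=\tilde f$ and the exit time from $N_r(\mathcal X)$. Almost every stable path has $\sum a_n|\nabla f(x_n)|^2<\infty$, and so accumulates at a critical point in $N_r(\mathcal X)$. By hypothesis this point lies in $\mathcal M$, so Theorem 3.1(ii) applies. ∎

*Proof of Theorem 3.2.* We keep the notation from the proof of Theorem 3.1(i). For $M\le N$, Markov's inequality and (4.16) give
$$\mathbb P\Big\{\min_{n\le N}f(x_n)>\epsilon\Big\}\le\frac{\sum_{n=M}^Na_ne_n}{\epsilon\sum_{n=M}^Na_n}+C_N.\tag{4.18}$$
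Taking $M=1$ and using (4.17) proves (3.2).

Now let $a_n=an^{-\beta}$. Put $R_N=\sum_{n\ge N}a_ne_n$ and $Q_N=\sum_{n\ge N}a_n^2$.

Since $\nabla H$ is bounded, (4.14) implies $f\le C|\nabla f|$ on $\mathcal U$. Hence $f\le C|\nabla f|^2/\eta$ on $\mathcal U\cap\{f>\eta\}$. By Proposition 3.1(a), there is $C_2$ independent of $\eta$ such that
$$W=V_\eta+\sup|V_\eta|+C_2\tilde f/\eta$$
is non-negative and satisfies $\langle\nabla W,\nabla f\rangle\ge f$ on $\mathcal U$. For small $\eta$ we have $[\nabla W]\le C/\eta$, so (4.2) yields
$$R_M\le C\eta^{\kappa_0}+C(e_M+Q_M)/\eta.$$

By (4.17), some $M\in[N/2,N]$ has $e_M\le CN^{\beta-1}$. Also $Q_M\le CN^{1-2\beta}$. For large $N$, take $\eta=N^{-\gamma/(1+\kappa_0)}$. With $\kappa=\kappa_0/(1+\kappa_0)$, we obtain
$$R_N\le R_M\le CN^{-\kappa\gamma}.\tag{4.19}$$
Applying (4.18) with $M=\lceil N/2\rceil$ now proves (3.3).

For (3.4), let $g$ be a coordinate function and let $g_s$ be given by Proposition 3.1(b). On $\{\tau>n\}$,
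$$\big|g_s(x_{n+1})-g_s(x_n)+a_n\langle\nabla g_s(x_n),\xi_n\rangle\big|\le\frac Cs\Big(a_nf(x_n)+a_n^2(1+|\xi_n|^2)\Big).$$
The martingale series $\sum_{n\ge N}a_n\langle\nabla g_s(x_n),\xi_n\rangle\mathbb I_{\tau>n}$ has $L^2$ norm at most $C\sqrt{Q_N}$. Summing over $n\ge N$ and over the coordinates gives
$$\mathbb E\big[|x_N-x_\infty|\,\mathbb I_{\tau=\infty}\big]\le C\Big(s+\frac{R_N+Q_N}s+\sqrt{Q_N}\Big).$$
Take $s=N^{-\kappa\gamma/2}$. By (4.19), the right side is $\mathcal O(N^{-\kappa\gamma/2})$. Markov's inequality and (4.16) give (3.4). ∎

## 5 Summary and Discussions

Near any local minimum of a subanalytic loss, SGD retains two guarantees from convex optimization. The iterates converge under the Robbins–Monro conditions, and accuracy $\epsilon$ is reached in $\mathcal O(\epsilon^{-2})$ steps. Both follow from Lyapunov functions whose gradients are tangent to a Lipschitz stratification.

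Two questions remain open here. The constants, including $\kappa$, depend on the stratification, and we do not estimate them. We also do not treat paths whose accumulation points are all non-minimizing critical points, for which [3] applies when $\beta>2/3$.

## A Appendix

*Construction of Example 3.2.*

**The loss.** Write $x=(u,y,z)$. Choose $\chi\in C_c^\infty((\frac12,2))$ with $\sum_{j\in\mathbb Z}\chi(2^jt)=1$ for $t>0$. Set $p(u,0)=0$ and
$$p(u,y)=-|y|\cos(\log|y|)\sum_{j\in\mathbb Z}\chi(2^j|y|)\,2^{-j}\sin(2^ju)\qquad(y\ne0).$$
Only terms with $2^{-j}\asymp|y|$ contribute. Thus $|\partial^\alpha p|\le C|y|^{2-|\alpha|}$ for $|\alpha|\le2$, and $p\in C^{1,1}$.

Fix $\varepsilon\in(0,1]$ such that $\varepsilon|p|\le y^2/4$ and $\varepsilon|\nabla p|\le|y|/2$. For a number $R$ chosen below, let
$$\mathcal X=[-R,R]\times\{0\}\times\{0\},\qquad D=\mathrm{dist}(\cdot,\mathcal X),\qquad f=\tfrac12D^2+\varepsilon p.$$
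Then $f\in C^{1,1}$, $D^2/4\le f\le D^2$, and $\langle\nabla f(x),x-x_p\rangle\ge D^2/2$. This gives LRSI, WQC and $|\nabla f|^2\ge f/4$.

**The gradient step.** Put $r_n=n^{\beta-1}$, and define $j_n$ by $2^{-j_n-1}<r_n\le2^{-j_n}$. Let $h_n=2\pi2^{-j_n}$. The lattices $h_n\mathbb Z$ increase with $n$, and $2\pi r_n\le h_n\le4\pi r_n$.

At $|y|=r_n$, only indices $j\ge j_n$ contribute to $\nabla p$. If also $u\in h_n\mathbb Z$, then $\partial_yp=0$ and $\partial_up=-r_n\cos(\log r_n)$. For $|u|\le R$, the exact gradient step therefore sends such a point to
$$\big(u+d_n,\ (1-a_n)y,\ (1-a_n)z\big),\qquad d_n=\frac{\varepsilon\cos((1-\beta)\log n)}{2n}.\tag{A.1}$$

**The noise.** Start from $(0,1,1)$, and round (A.1) at random without changing its mean:

- let $u_{n+1}=u_n+h_n\operatorname{sign}(d_n)$ with probability $|d_n|/h_n$, and $u_{n+1}=u_n$ otherwise;
- let $y_{n+1}=\pm r_{n+1}$, with mean $(1-a_n)y_n$;
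- let $z_{n+1}=(1-a_n)z_n$.

These choices are possible because $|d_n|\le a_nr_n\le h_n$ and $r_{n+1}/r_n\ge1-(1-\beta)/n\ge1-a_n$. The conditional variance of the step is at most
$$|d_n|h_n+r_{n+1}^2-(1-a_n)^2r_n^2\le(4\pi+2)a_nr_n^2\le Ca_n^2.$$
The last inequality uses $\beta\le2/3$, which gives $r_n^2\le2a_n$.

The rounding error divided by $-a_n$ is thus an unbiased noise of uniformly bounded variance. The deterministic sequence $z_n$ is strictly decreasing, so the state determines $n$. We can therefore write the noise as $\xi(x_n,\omega_n)$ with independent uniform samples $\omega_n$, setting $\xi=0$ at all other states.

**Failure of convergence.** The rounded process is defined independently of $R$, and it coincides with SGD as long as $|u_n|\le R$. The difference $u_n-\sum_{i<n}d_i$ is an $L^2$-bounded martingale, so it converges almost surely. Comparing the sum with an integral shows that
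$$u_n-\frac{\varepsilon}{2(1-\beta)}\sin\big((1-\beta)\log n\big)$$
converges almost surely. Hence $(u_n)$ is almost surely bounded and not convergent.

Choose $R$ such that $\mathbb P\{\sup_n|u_n|\le R\}\ge\frac12$. On this event, the SGD path stays in $N_2(\mathcal X)$ and does not converge. ∎
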